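# GLOBAL CONVERGENCE OF A DIKIN AFFINE SCALING METHOD FOR DEGENERATE ANALYTIC NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Dikin's affine scaling for nonconvex problems with nonlinear equality constraints and nonnegative variables. The data are real analytic, or semialgebraic and $C^2$, and the Jacobian of the equality constraints has full row rank at the strictly positive feasible points. We prove that every bounded trajectory of the affine scaling flow has finite length and converges to an approximate KKT point. The same holds for bounded iterates of a feasible trust region method whose acceptance tolerance is a power of the predicted reduction. The limit is a KKT point if the CPLD condition holds there. Neither nondegeneracy of the bounds nor strict complementarity is assumed. For linear constraints, the result also covers affine scaling and Burg entropy mirror descent with a constant step size, under the usual relative smoothness condition. The proof shows that every monomial in the variables has a limit. Examples show that the constraint qualification and the vanishing tolerance cannot be dropped.

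**Key words.** affine scaling, nonlinear constraints, degeneracy, trust region, global convergence, approximate KKT conditions, o-minimal structure

**AMS subject classifications.** 90C30, 90C51, 65K05, 14P15

## 1. Introduction

The subject of this paper is the problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\ge0, \tag{1.1}$$
where $f:\mathbb R^n\to\mathbb R$ may be nonconvex and $c:\mathbb R^n\to\mathbb R^m$ may be nonlinear. Upper bounds and inequalities fit this format through slack variables.

Dikin's method [7] rescales the current positive point to the vector of ones and takes a projected steepest descent step. The scaled gradient can tend to zero at boundary points that are not KKT points, so descent alone does not identify the limit. This difficulty is most serious when the active constraint gradients are dependent.

For degenerate linear programs, convergence was proved by Adler and Monteiro [1] for the flow, and by Tsuchiya [22] and Tsuchiya and Muramatsu [23] for the iteration. Monteiro and Tsuchiya [14] treated convex quadratic programs. For convex objectives under linear constraints, there are results under nondegeneracy [15], on approximate optimality [20], and on objective values and accumulation points [2, 18]. Tseng [21] treated nonconvex quadratic programs, with additional assumptions for the optimality of the limit. A basic tool in this theory is that the weighted least squares multiplier estimates are bounded independently of the scaling, a fact going back to Dikin (see also [19]).

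That fact is false for nonlinear constraints, even under the Mangasarian–Fromovitz constraint qualification (MFCQ); see Example 5.1. Analyses of scaled projection methods for nonlinear constraints use regularity at the boundary or special structure [6, 10]. Wang and Zhang [24] point out how little affine scaling has been used in this setting. Their method places $c$ in an augmented Lagrangian and uses the Coleman–Li scaling [5], which is switched off according to the sign of the gradient. They obtain KKT accumulation points under the Constant Positive Linear Dependence (CPLD) condition [17]. We ask whether Dikin's scaling, with no penalty term and no switch, also reaches a KKT point under CPLD, and whether the whole sequence converges.

We answer both questions for analytic or semialgebraic $C^2$ data. We assume that the iterates are bounded and that the Jacobian of $c$ has full row rank at strictly positive feasible points. There are three contributions.

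First, the affine scaling flow and a feasible trust region version with vanishing radii both have finite length. Their limits are approximate KKT points with no constraint qualification on the boundary, and hence KKT points under CPLD (Theorems 3.9 and 3.10).

Second, we describe how a boundary limit is approached. There is a vector $w\ge0$ such that $x_i=(f-f^*)^{w_i+o(1)}$. Along a subsequence, the complementarity products divided by $f-f^*$ tend to $w/\|w\|^2$. This determines the signs of the multiplier estimates even when they are unbounded.

Third, for linear constraints we obtain convergence to a KKT point with a constant step size satisfying the relative smoothness bound (Theorem 4.1). This includes the Bregman gradient method with the Burg entropy, a kernel not covered by the theorem on convergence of iterates in [4].

The proof borrows three ideas. Following a definable curve of worst points and summing with a concave function comes from Łojasiewicz and Kurdyka [11]. Finding a characteristic exponent and dividing the objective by its leading term comes from the proof of the gradient conjecture by Kurdyka, Mostowski and Parusiński [12]. When $w$ has entries $0$ and $1$, the logarithm of our quotient is a multiple of Tsuchiya's local Karmarkar potential [22]. The Łojasiewicz argument alone is not enough, because a path that reaches the boundary has infinite length in Dikin's metric. We add a convexity argument that makes the exponents converge, and an induction that removes one direction at a time.

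In logarithmic coordinates, the flow is a gradient flow on a submanifold, and it may escape to infinity. The recent work on directional convergence [8] and non-oscillation [16] of definable gradient trajectories is therefore close to our statement for the flow, particularly when $m=0$. We do not use those results. Our argument works directly with inexact discrete steps, and Example 5.3 shows that discretization can destroy convergence.

Section 2 describes the method and Section 3 proves its convergence. Section 4 treats constant step sizes. Section 5 gives examples, and Section 6 concludes.

**Notation.** We write $g=\nabla f$, and $A(x)$ for the Jacobian of $c$. For $x>0$ we put $X=\operatorname{diag}(x)$ and $u=\log x$ componentwise. A *monomial* is a function $x^a=\exp\langle a,u\rangle$ with $a\in\mathbb R^n$. The norm $\|\cdot\|$ is Euclidean or spectral. A subscript $k$ means evaluation at $x_k$, and $x_{ki}$ is the $i$-th component of $x_k$.

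## 2. A Dikin affine scaling method

Let $\mathcal M=\{x>0:c(x)=0\}$. We make two assumptions throughout.

**AS.1** *Each of $f,c_1,\dots,c_m$ is twice continuously differentiable, and is real analytic or semialgebraic.*

**AS.2** *$\mathcal M$ is nonempty, and $A(x)$ has rank $m$ for every $x\in\mathcal M$.*

AS.2 does not concern the boundary of the orthant. Its rank condition is automatic when $c$ consists of independent affine equations and of inequalities with slack variables. We allow $m=0$.

**Definition 2.1.** *A feasible point $x^*$ is an approximate KKT (AKKT) point if there are $y_j\to x^*$, $\lambda_j\in\mathbb R^m$ and $\mu_j\ge0$, with $\mu_{ji}=0$ whenever $x_i^*>0$, such that*
$$g(y_j)-A(y_j)^{\mathsf T}\lambda_j-\mu_j\to0 .$$
*It is a KKT point if the three sequences can be chosen constant.*

An AKKT point at which CPLD holds is a KKT point [3, 17]; the argument also appears in the proof of [24, Theorem 3.13]. CPLD holds under MFCQ, and also whenever $c$ is affine. In all our statements it can be replaced by the weaker cone-continuity property of [3].

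### 2.1. Affine scaling trust region subproblem

At $x\in\mathcal M$, Dikin's subproblem is
$$\min_d\ \langle Xg(x),d\rangle\quad\text{s.t.}\quad A(x)Xd=0,\quad\|d\|\le\Delta. \tag{2.1}$$
Let $P(x)$ be the orthogonal projector onto the null space of $A(x)X$, and define
$$\lambda=(AX^2A^{\mathsf T})^{-1}AX^2g,\qquad z=g-A^{\mathsf T}\lambda,\qquad v=Xz=PXg. \tag{2.2}$$
If $v(x)=0$, then $x$ is a KKT point. Otherwise (2.1) has the solution $d=-\Delta v/\|v\|$, with predicted reduction $\mathrm{Pred}=\Delta\|v\|$. The corresponding *affine scaling flow* on $\mathcal M$ is
$$\frac{dx}{dt}=-Xv(x). \tag{2.3}$$
Along it, $du/dt=-v$ and $df/dt=-\|v\|^2$.

### 2.2. Restoration and acceptance of steps

A restoration procedure either reports failure or returns a vector $e$ such that $x^+=x+X(d+e)$ satisfies $c(x^+)=0$. We require that, uniformly on each compact subset of $\mathcal M$, it succeeds for small $\Delta$ and gives $\|e\|=O(\Delta^2)$.

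Such a correction exists by AS.2 and the implicit function theorem. For affine constraints, $e=0$. For nonlinear inequalities, it suffices to recompute the slack variables.

Fix $\delta>0$ and $\theta\in(0,1)$, and put $\varepsilon=\min\{1/4,\ \delta\,\mathrm{Pred}^{\theta}\}$. The step is accepted if
$$\Delta\le\varepsilon,\qquad\|e\|\le\varepsilon\Delta,\qquad f(x)-f(x^+)\ge(1-\varepsilon)\,\mathrm{Pred}. \tag{2.4}$$
The exponent $\theta$ may be arbitrarily small, and no problem constant has to be known.

### 2.3. Algorithm description

**Algorithm 1.**

- **Step 0: Initialization.** Choose $x_0\in\mathcal M$, $\Delta>0$, $\delta>0$ and $\theta\in(0,1)$. Set $k=0$.
- **Step 1: Termination test.** Compute $v_k$ by (2.2). Stop if $v_k=0$.
- **Step 2: Trial point.** Solve (2.1) at $x_k$ and apply the restoration procedure.
- **Step 3: Acceptance test.** If restoration fails or (2.4) is violated, halve $\Delta$ and return to Step 2.
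- **Step 4: Update.** Set $x_{k+1}=x^+$, $\Delta_k=\Delta$ and $\varepsilon_k=\varepsilon$. Double $\Delta$, increase $k$ by one, and return to Step 1.

**Lemma 2.2.** *On each compact subset of $\mathcal M$ where $v$ does not vanish, there is $\bar\Delta>0$ such that every radius $\Delta\le\bar\Delta$ is accepted. All iterates lie in $\mathcal M$, and with $t_k=\Delta_k/\|v_k\|$,*
$$\|u_{k+1}-u_k+t_kv_k\|\le3\varepsilon_kt_k\|v_k\|,\qquad f_k-f_{k+1}\ge(1-\varepsilon_k)t_k\|v_k\|^2. \tag{2.5}$$

*Proof.* On such a set, $\|e\|/\Delta$ and $|1-(f(x)-f(x^+))/\mathrm{Pred}|$ are $O(\Delta)$. For small $\Delta$, the tolerance $\varepsilon$ is at least a fixed multiple of $\Delta^\theta$. Since $\theta<1$, the first claim follows.

An accepted step has $\|d+e\|\le5\Delta/4<1/2$, so $x^+>0$. Using $|\log(1+y)-y|\le y^2$ for $|y|\le1/2$, we get
$$\|u^+-u-d\|\le\varepsilon\Delta+2\Delta^2\le3\varepsilon\Delta.$$
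The second inequality in (2.5) is part of (2.4). □

## 3. Global convergence

We call a set or a map *definable* if it is definable in the real field with restricted analytic functions and all real power functions. Monomials are definable. By AS.1, so are the restrictions of $f$, $c$ and their first two derivatives to any compact box. This structure is o-minimal and polynomially bounded [13]. We use the following standard consequences [9, 13].

**(T1)** Definability is preserved by first order constructions, including composition, suprema and infima. A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection.

**(T2)** A definable function $\varphi:(0,r_0)\to\mathbb R$ is $C^1$ near $0$. Either it vanishes near $0$, or there are $C\ne0$ and $q\in\mathbb R$ such that $\varphi(r)\sim Cr^q$ and $r\varphi'(r)/\varphi(r)\to q$ as $r\downarrow0$.

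### 3.1. An approximate Euler identity

Let $Z$ be a definable subset of the open orthant, let $h:Z\to(0,\infty)$ be definable, and put $\tau=-\log h$. A *test curve* is a definable map $r\mapsto x(r)\in Z$, defined for small $r>0$, with $h(x(r))=r$. A dot denotes the operator $r\,d/dr$. By (T2), each test curve has a vector $q\in\mathbb R^n$ with
$$u(r)=q\log r+O(1),\qquad\dot u(r)\to q. \tag{3.1}$$

The first lemma is a form of the Łojasiewicz inequality.

**Lemma 3.1.** *Let $R\ge1$ and $E\ge0$ be definable functions on $Z$. Suppose that $E\to0$ along every test curve on which $R$ is bounded. Then, for all small $\gamma>0$, we have $E\le h^\gamma$ wherever $h\le\gamma$ and $R\le h^{-\gamma}$.*

*Proof.* For $\rho\in(0,1)$, let
$$\varphi(\rho)=\inf\big(\{1\}\cup\{h(x):R(x)\le1/\rho,\ E(x)\ge\rho\}\big).$$
If $\varphi(\rho)=0$, then (T1) gives a test curve with $R\le1/\rho$ and $E\ge\rho$, contrary to the hypothesis. So $\varphi>0$. By (T2), there are $K\ge1$ and $\rho_0\in(0,1)$ such that $\varphi(\rho)>\rho^K$ for $\rho\le\rho_0$.

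Let $\gamma\le\min\{1/K,\rho_0^K\}$. Given $x$ with $h\le\gamma$ and $R\le h^{-\gamma}$, take $\rho=h^{1/K}$. Then $R\le1/\rho$ and $h<\varphi(\rho)$. Hence $E<\rho\le h^\gamma$. □

Our induction replaces the objective several times. The next definition lists the properties that are preserved.

**Definition 3.2.** *A system $(V,Z,h,p,Q)$ consists of $Z$ and $h$ as above, a subspace $V\subseteq\mathbb R^n$ with orthogonal projector $\Pi$, a definable map $p:Z\to V$, and a definable symmetric matrix field $Q=\Pi Q\Pi$ on $Z$ with $0\preceq Q\preceq\frac12I$. We require that, for some $\beta>0$, every test curve satisfies*
$$\langle p,\dot u\rangle=1+O\big(r^\beta(1+\|p\|)\big),\qquad Q\dot u\to0. \tag{3.2}$$
*The implied constant may depend on the curve.*

The initial system will have $h=f-f^*$ and $p=v/h$. The matrix $Q$ is needed only in Section 4. It is zero for Algorithm 1 and for the flow.

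**Lemma 3.3.** *For any system, $\|p\|$ is bounded away from zero where $h$ is small. Moreover, for each $w\in V$ there is $\gamma\in(0,\frac12]$ such that, uniformly on the definable set*
$$Z_w=\{x\in Z:\ h\le\gamma,\ \|\Pi u+\tau w\|_\infty\le\gamma\tau\},$$
*the norm $\|p\|$ is bounded away from zero and*
$$\langle p,w\rangle=1+O(h^\gamma\|p\|),\qquad\|Qw\|\le h^\gamma. \tag{3.3}$$

*Proof.* We may assume $\inf h=0$. Then $h(Z)$ contains an interval $(0,r_0)$. Choose a test curve with
$$\|p(x(r))\|\le r+\inf\{\|p(x)\|:h(x)=r\}.$$
Since $\dot u$ is bounded, (3.2) gives $\liminf_{r\downarrow0}\|p(x(r))\|>0$. This proves the first claim.

The function $R=\exp\|\Pi u+\tau w\|_\infty$ is a maximum of monomials in $(x,h)$, so it is definable. If $R$ is bounded on a test curve, then $\Pi\dot u\to w$ by (3.1). Along that curve, (3.2) gives
$$E:=\frac{|\langle p,w\rangle-1|}{1+\|p\|}+\|Qw\|\to0.$$
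Lemma 3.1 and the first claim now give (3.3). □

When $w\ne0$, let $\hat\Pi$ be the orthogonal projector onto $\hat V=V\cap w^\perp$, and put
$$\xi=w/\|w\|^2,\qquad\hat p=\hat\Pi p,\qquad\hat Q=\hat\Pi Q\hat\Pi.$$
Since $p=\langle p,w\rangle\xi+\hat p$, the estimates (3.3) give, uniformly on $Z_w$,
$$\begin{aligned}p&=\xi+\hat p+O(h^\gamma\|p\|),\\ \langle(I-Q)p,p\rangle&=\|\xi\|^2+\langle(I-\hat Q)\hat p,\hat p\rangle+O(h^\gamma\|p\|^2).\end{aligned} \tag{3.4}$$
In particular, $\|p\|=O(1+\|\hat p\|)$ at points of $Z_w$ where $h$ is small.

### 3.2. Convergence of the exponents

**Definition 3.4.** *A system governs a sequence $\{x_k\}$ if $x_k\in Z$ for large $k$, $h_k\to0$, and there are $s_k,\eta_k\ge0$ with the following properties. The numbers $b_k=s_k\langle(I-Q_k)p_k,p_k\rangle$ are bounded, and for some $\beta>0$ and all large $k$,*
$$\|\Pi(u_{k+1}-u_k)+s_kp_k\|\le\eta_k,\qquad\tau_{k+1}-\tau_k\ge b_k-\eta_k,\qquad\sum_{j\ge k}\eta_j=O(h_k^\beta). \tag{3.5}$$

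We may use the same $\beta$ in (3.2) and (3.5). We discard finitely many initial terms whenever convenient.

**Lemma 3.5.** *If a system governs $\{x_k\}$, then*
$$s_k(1+\|p_k\|+\|p_k\|^2)=O(b_k),\qquad\sum_{j\ge k}h_j^\rho b_j=O(h_k^\rho)\quad\text{for each }\rho>0. \tag{3.6}$$
*The vectors $w_k=-\Pi u_k/\tau_k$ converge to some $w\in V$, so that $x_k\in Z_w$ for large $k$. If $w=0$, then $\sum_k\|\Pi(u_{k+1}-u_k)\|<\infty$.*

*Proof.* The first bound follows from $b_k\ge s_k\|p_k\|^2/2$ and Lemma 3.3. For $j\ge k$ and $k$ large, (3.5) gives
$$\tau_j\ge\tau_k+B_j-1,\qquad B_j=b_k+\dots+b_{j-1}.$$
As the $b_j$ are bounded, $\sum_{j\ge k}e^{-\rho B_j}b_j$ is at most a constant times $\int_0^\infty e^{-\rho y}dy$. This proves the second bound.

The same inequalities give $\|\Pi u_k\|=O(1+\sum_{j<k}b_j)=O(\tau_k)$. Thus $\{w_k\}$ is bounded. Let $w$ be an accumulation point *of least norm*. Put
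$$\omega=\frac{p}{\langle(I-Q)p,p\rangle},\qquad\text{so that}\qquad s_kp_k=b_k\omega_k.$$
We construct a compact convex set $\mathcal E$ with three properties:

1. $\mathcal E$ contains $0$ and $w$.
2. The only point of $\mathcal E$ with norm at least $\|w\|$ is $w$.
3. $\operatorname{dist}(\omega,\mathcal E)=O(h^\gamma)$ on $Z_w$ as $h\to0$.

If $w=0$, take $\mathcal E=\{0\}$. Then (3.3) gives $\|\omega\|\le2/\|p\|=O(h^\gamma)$.

If $w\ne0$, take the ellipsoid
$$\mathcal E=\Big\{y\in V:\ \frac{\langle y,w\rangle^2}{\|w\|^2}+\frac12\|\hat\Pi y\|^2\le\langle y,w\rangle\Big\}.$$
Property 1 is clear. For $y\in\mathcal E$ and $\ell=\langle y,w\rangle/\|w\|$, we have $\|\hat\Pi y\|^2\le2\ell(\|w\|-\ell)$. Hence $\|y\|^2\le\|w\|^2-(\|w\|-\ell)^2$, which gives property 2. For property 3, put
$$D=\|\xi\|^2+\langle(I-\hat Q)\hat p,\hat p\rangle\ \ge\ \|\xi\|^2+\tfrac12\|\hat p\|^2.$$
Then $(\xi+\hat p)/D\in\mathcal E$, and by (3.4) this point differs from $\omega$ by $O(h^\gamma)$.

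Suppose that $w_k\not\to w$. Then there are $\zeta\in(0,\gamma)$ and a sequence of index pairs $i<j$, with $i\to\infty$, such that
$$w_i\to w,\qquad\|w_k-w\|<\zeta\ \ (i\le k<j),\qquad\|w_j-w\|\ge\zeta.$$
For $i\le k<j$ we have $x_k\in Z_w$. Summing (3.5) gives
$$\tau_jw_j=\tau_iw_i+\sum_{k=i}^{j-1}b_k\omega_k+o(1),\qquad\tau_i+\sum_{k=i}^{j-1}b_k\le\tau_j+o(1).$$
By convexity and properties 1 and 3, $\operatorname{dist}(w_j,\mathcal E)\to0$. Any accumulation point of these $w_j$ lies in $\mathcal E$ and has norm at least $\|w\|$. By property 2 it equals $w$, a contradiction. Hence $w_k\to w$.

Finally, if $w=0$, then $\|s_kp_k\|=O(h_k^\gamma b_k)$, which is summable by (3.6). The last claim follows from (3.5). □

### 3.3. Convergence of all monomials

Suppose that the limit $w$ in Lemma 3.5 is nonzero. We compare $h$ with the monomial $x^\xi$ by setting
$$G=\log(x^\xi/h)=\tau+\langle\xi,u\rangle,\qquad\hat b_k=s_k\langle(I-\hat Q_k)\hat p_k,\hat p_k\rangle,\qquad\kappa=\min\{\beta,\gamma\}.$$

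**Lemma 3.6.** *Let a system govern $\{x_k\}$, with $w\ne0$.*

(a) *We have $G_k=o(\tau_k)$ and $\hat\Pi u_k=o(\tau_k)$.*

(b) *There are $\hat\eta_k\ge0$ with $\sum_{j\ge k}\hat\eta_j=O(h_k^\kappa)$ such that*
$$\|\hat\Pi(u_{k+1}-u_k)+s_k\hat p_k\|\le\hat\eta_k,\qquad G_{k+1}-G_k\ge\hat b_k-\hat\eta_k.$$

(c) *Along each test curve in $Z_w$,*
$$-\dot G=\langle\hat p,\dot u\rangle+O\big(h^\kappa(1+\|\hat p\|)\big),\qquad\hat Q\dot u\to0.$$

(d) *A subsequence of $\{p_k\}$ converges to $\xi$.*

*Proof.* Part (a) follows from $G_k=\tau_k(1-\langle\xi,w_k\rangle)$ and $\hat\Pi u_k=-\tau_k\hat\Pi w_k$.

For (b), (3.5) gives
$$G_{k+1}-G_k\ge b_k-s_k\langle\xi,p_k\rangle-(1+\|\xi\|)\eta_k.$$
By (3.4) and (3.6), $b_k-s_k\langle\xi,p_k\rangle=\hat b_k+O(h_k^\gamma b_k)$. Take $\hat\eta_k=C(\eta_k+h_k^\gamma b_k)$ with $C\ge1$ large. Its tail is bounded by (3.5) and (3.6). The first inequality in (b) follows by projecting the first inequality in (3.5).

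For (c), substitute (3.2) and (3.4) into $-\dot G=1-\langle\xi,\dot u\rangle$, and use the boundedness of $\dot u$. Also,
$$\hat Q\dot u=\hat\Pi\big(Q\dot u-\langle\xi,\dot u\rangle Qw\big)\to0.$$

For (d), the relations (3.3), (3.5) and (3.6) give
$$\sum_{j<k}s_j=\sum_{j<k}s_j\langle p_j,w\rangle+O(1)=-\langle w,u_k\rangle+O(1)\sim\|w\|^2\tau_k.$$
By (a) and (b),
$$\sum_{j<k}s_j\|\hat p_j\|^2\le2\sum_{j<k}\hat b_j=o(\tau_k).$$
Thus $\liminf\|\hat p_k\|=0$, and (3.4) completes the proof. □

**Proposition 3.7.** *Let a system govern $\{x_k\}$. For every $a\in V$, either $x_k^a\to\infty$ or $\sum_k|x_{k+1}^a-x_k^a|<\infty$.*

*Proof.* We use induction on $\dim V$. The case $V=\{0\}$ is trivial, and Lemma 3.5 settles the case $w=0$. So let $w\ne0$.

We have $x_k^a=h_k^{\langle a,w\rangle+o(1)}$. If $\langle a,w\rangle<0$, this tends to infinity. If $\langle a,w\rangle=2\rho>0$, note that the numbers $|\langle a,u_{k+1}-u_k\rangle|=O(b_k+\eta_k)$ are bounded. Therefore
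$$|x_{k+1}^a-x_k^a|=O\big(h_k^\rho(b_k+\eta_k)\big),$$
which is summable.

It remains to treat $a\in\hat V$. We show that either a system on $\hat V$ governs $\{x_k\}$, so that the induction hypothesis applies, or $\sum_k\|\hat\Pi(u_{k+1}-u_k)\|<\infty$. Both alternatives give the conclusion.

We will use a set $\tilde Z\subseteq Z_w$ and a function $\tilde h$ such that $\tilde h\to0$ forces $h\to0$ on $\tilde Z$. Consider a test curve for $(\tilde Z,\tilde h)$, with parameter $\tilde r$. By (T2), $r=h(x(\tilde r))\sim C\tilde r^{\,q}$ with $q>0$, and
$$\tilde r\,\frac{d}{d\tilde r}=(q+o(1))\,r\,\frac{d}{dr}.$$
The curve is thus a reparametrized test curve in $Z_w$, and Lemma 3.6(c) remains valid with the new meaning of the dot.

By Lemma 3.6(b), $G_k$ has a limit $G_\infty\in(-\infty,\infty]$.

**Case I: $G_\infty=\infty$.** Put $\tilde h=e^{-G}=h/x^\xi$ and $\tilde Z=\{x\in Z_w:h\le\tilde h\}$. On the new test curves $-\dot G=1$, so Lemma 3.6(c) shows that $(\hat V,\tilde Z,\tilde h,\hat p,\hat Q)$ is a system. By (a), $x_k\in\tilde Z$ for large $k$. By (b), this system governs $\{x_k\}$ with the numbers $s_k$ and $\hat\eta_k$, because $\hat b_k\le2b_k$ and $h_k\le\tilde h_k$.

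**Case II: $G_\infty<\infty$.** Put
$$\tilde h=G_\infty-G,\qquad\tilde Z=\{x\in Z_w:\ h^{\kappa/2}\le\tilde h\le1\},\qquad\tilde p=\hat p/\tilde h.$$
The set $\tilde Z$ and the restriction of $\tilde h$ to it are definable, since $e^G$ is definable and the logarithm is needed only on a compact subinterval of $(0,\infty)$. On the new test curves, $-\dot G=\tilde r$ and $h^\kappa\le\tilde r^2$. Dividing the identity in (c) by $\tilde r$ shows that $(\hat V,\tilde Z,\tilde h,\tilde p,\hat Q)$ is a system.

Let $H_k=\max\{\tilde h_k,h_k^{\kappa/2}\}$. Then $H_k>0$ and $H_k\to0$. There are two subcases.

*Case IIa: $\liminf\|\hat\Pi u_k\|/\log(1/H_k)>0$.* By (a), $\log(1/H_k)=o(\tau_k)$. Hence $H_k=\tilde h_k$ and $x_k\in\tilde Z$ for large $k$.

Put $\tilde s_k=s_k\tilde h_k$ and $\tilde\eta_k=\hat\eta_k/\tilde h_k\ge\hat\eta_k$. Then $\tilde s_k\tilde p_k=s_k\hat p_k$, and the new value of $b_k$ is $\tilde b_k=\hat b_k/\tilde h_k$. By (b),
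$$\log\tilde h_k-\log\tilde h_{k+1}\ \ge\ 1-\tilde h_{k+1}/\tilde h_k\ \ge\ \tilde b_k-\tilde\eta_k.$$
The last inequality also gives $\tilde b_k\le1+\tilde\eta_k$.

Let $T_k=\sum_{j\ge k}\hat\eta_j$. Then $T_k=O(h_k^\kappa)=O(\tilde h_k^2)$. Omitting zero terms, we obtain
$$\sum_{j\ge k}\tilde\eta_j\le C\sum_{j\ge k}\frac{T_j-T_{j+1}}{\sqrt{T_j}}\le2C\sqrt{T_k}=O(\tilde h_k).$$
So the new system governs $\{x_k\}$.

*Case IIb: $\liminf\|\hat\Pi u_k\|/\log(1/H_k)=0$.* Apply Lemma 3.3 to the new system and the zero vector. It gives $\nu\in(0,\frac12]$ and $C$ such that
$$\tilde h^{1-\nu}\le C\|\hat p\|\quad\text{if}\quad x\in\tilde Z,\quad\tilde h\le\nu,\quad\|\hat\Pi u\|\le\nu\log(1/\tilde h). \tag{3.7}$$
By (b), for large $i$ and all $k\ge i$,
$$S_k:=\sum_{j\ge k}\hat b_j\le2H_k,\qquad\tilde h_k\le2H_i. \tag{3.8}$$

Define
$$m_k=2(C+1)\,\hat b_kH_k^{\nu-1}+s_kh_k^{\kappa/4}+\hat\eta_k.$$
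These numbers are summable. For the first term, use (3.8) and $(S_k-S_{k+1})S_k^{\nu-1}\le(S_k^\nu-S_{k+1}^\nu)/\nu$ when $S_k>0$. For the second, use (3.6). By the hypothesis of this subcase, we can fix a large $i$ with
$$\sum_{k\ge i}m_k\le1,\qquad2H_i\le\nu,\qquad\|\hat\Pi u_i\|+1\le\nu\log\frac1{2H_i}.$$

Suppose that $k\ge i$ and $\|\hat\Pi(u_k-u_i)\|\le1$. If $H_k=\tilde h_k$, then (3.8) shows that (3.7) applies at $x_k$. Thus
$$s_k\|\hat p_k\|\le Cs_k\|\hat p_k\|^2H_k^{\nu-1}\le2C\,\hat b_kH_k^{\nu-1}.$$
Otherwise $H_k=h_k^{\kappa/2}$, and
$$s_k\|\hat p_k\|\le s_k\|\hat p_k\|^2H_k^{-1/2}+s_kH_k^{1/2}\le2\hat b_kH_k^{\nu-1}+s_kh_k^{\kappa/4}.$$
In both situations, $\|\hat\Pi(u_{k+1}-u_k)\|\le m_k$. Since $\sum_{k\ge i}m_k\le1$, induction on $k$ gives this bound for all $k\ge i$. Hence $\sum_k\|\hat\Pi(u_{k+1}-u_k)\|<\infty$. □

### 3.4. Convergence to KKT points

We now return to (1.1). The next proposition applies to any sufficiently accurate sequence of affine scaling steps.

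**Proposition 3.8.** *Assume AS.1–AS.2. Let $\{x_k\}\subset\mathcal M$ be bounded, let $f_k$ decrease strictly to $f^*$, and put $h=f-f^*$. Let $Z\subseteq\{x\in\mathcal M:h>0\}$ be a bounded definable set containing the sequence. Let $Q$ be a definable symmetric matrix field on $Z$ with $0\preceq Q\preceq\frac12I$ and $Q\dot u\to0$ on every test curve. Suppose that*
$$\begin{aligned}\|u_{k+1}-u_k+t_kv_k\|&\le\epsilon_kt_k\|v_k\|,\\ f_k-f_{k+1}&\ge t_k\langle(I-Q_k)v_k,v_k\rangle-\epsilon_kt_k\|v_k\|^2,\end{aligned} \tag{3.9}$$
*where $t_k>0$ and $0\le\epsilon_k=O(h_k^\beta)$ for some $\beta\in(0,1]$. Then:*

(i) *$\sum_k\|x_{k+1}-x_k\|<\infty$, so $x_k$ converges to a feasible point $x^*$. Every monomial $x_k^a$ has a limit in $[0,\infty]$.*

(ii) *There is $w\ge0$ with $x_{ki}=h_k^{w_i+o(1)}$ for all $i$. Also, $h_k=O(1/\sum_{j<k}t_j)$.*

(iii) *If $x^*\notin\mathcal M$, then $w\ne0$, a subsequence of $X_kz_k/h_k$ tends to $w/\|w\|^2$, and $x^*$ is an AKKT point.*

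*Proof.* Take $V=\mathbb R^n$ and $p=v/h$. On a test curve, differentiating $c=0$ and $h=r$ gives $AX\dot u=0$ and $\langle Xg,\dot u\rangle=r$. Hence $\langle p,\dot u\rangle=1$, and we have a system. By Lemma 3.3, $\|p_k\|$ is bounded away from zero for large $k$.

Put $s_k=t_kh_k$ and $\eta_k=\epsilon_ks_k(\|p_k\|+\|p_k\|^2)$. The first two inequalities in (3.5) follow from (3.9) and $\tau_{k+1}-\tau_k\ge(h_k-h_{k+1})/h_k$. For large $k$, (3.9) also gives
$$s_k\|p_k\|^2\le3(h_k-h_{k+1})/h_k\le3. \tag{3.10}$$
Consequently,
$$\eta_k=O\big(h_k^{\beta-1}(h_k-h_{k+1})\big)=O(h_k^\beta-h_{k+1}^\beta).$$
So the system governs $\{x_k\}$.

Proposition 3.7 gives (i), since the coordinates are bounded monomials. Lemma 3.5 gives the exponents in (ii), and they are nonnegative because $\{x_k\}$ is bounded. By (3.10), $1/h_{k+1}-1/h_k\ge t_k\|p_k\|^2/3$, which gives the rate.

If $w=0$, then $u_k$ converges by Lemma 3.5, and so $x^*\in\mathcal M$. Therefore $w\ne0$ in (iii). By Lemma 3.6(d), $p_k=X_kz_k/h_k\to w/\|w\|^2$ along a subsequence. Along it, there are two kinds of components.

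- If $w_i>0$, then $x_i^*=0$ and $z_{ki}>0$ for large $k$.
- If $w_i=0$, then $z_{ki}=h_kp_{ki}/x_{ki}=O(h_k^{1-o(1)})\to0$.

Set $\mu_{ki}=z_{ki}$ in the first case and $\mu_{ki}=0$ in the second. Then $g_k-A_k^{\mathsf T}\lambda_k-\mu_k\to0$ along the subsequence, as Definition 2.1 requires. □

We can now state the main results.

**Theorem 3.9.** *Assume AS.1–AS.2. If Algorithm 1 stops, it stops at a KKT point. If it generates an infinite bounded sequence, then this sequence has finite length and converges to an AKKT point $x^*$ of* (1.1)*, and conclusions* (i)–(iii) *of Proposition 3.8 hold. If CPLD holds at $x^*$, then $x^*$ is a KKT point.*

*Proof.* The first claim follows from (2.2). For an infinite bounded run, $f_k$ decreases strictly. By (2.4), $\mathrm{Pred}_k\le\frac43h_k$, so $\varepsilon_k=O(h_k^\theta)$. Thus (2.5) gives (3.9) with $Q=0$ and $\epsilon_k=3\varepsilon_k$. Apply Proposition 3.8, taking for $Z$ the part of $\{x\in\mathcal M:h>0\}$ in a large box.

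It remains to consider $x^*\in\mathcal M$. If $v(x^*)\ne0$, then Lemma 2.2 gives $\Delta_k\ge\min\{2\Delta_{k-1},\bar\Delta/2\}$ for large $k$. The reductions $f_k-f_{k+1}$ are then bounded away from zero, which is impossible. Hence $v(x^*)=0$, and $x^*$ is a KKT point. □

**Theorem 3.10.** *Assume AS.1–AS.2. Every bounded maximal trajectory of* (2.3) *in $\mathcal M$ exists for all $t\ge0$, has finite length, and converges to an AKKT point $x^*$. Moreover, $f(x(t))-f(x^*)=O(1/t)$. If CPLD holds at $x^*$, then $x^*$ is a KKT point.*

*Proof.* The vector field is $C^1$ and tangent to $\mathcal M$. Since $\|du/dt\|\le\|Xg\|$ is bounded, the trajectory cannot leave $\mathcal M$ in finite time. If it is constant, it is a KKT point. Otherwise $v$ never vanishes on it, and $f$ decreases strictly to some $f^*$.

On each interval $[j,j+1]$, uniform continuity lets us choose a finite grid with two properties:

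- The grid points satisfy (3.9) with $Q=0$, with $t_k$ the grid spacing, and with $\epsilon_k=f(x(j+1))-f^*\le h_k$.
- The length of the inscribed polygon is within $2^{-j}$ of the length of the arc.

Proposition 3.8 then gives finite length, the rate, and the AKKT property of a limit outside $\mathcal M$. If the limit lies in $\mathcal M$, then $\int_0^\infty\|v\|^2dt<\infty$ forces $v(x^*)=0$. □

**Remark 3.11.** If AS.2 is in doubt or no point of $\mathcal M$ is known, the method can be applied, for $\sigma>0$, to
$$\min\ f(x)+\sigma\sum_i(y_i+y_i')\quad\text{s.t.}\quad c(x)-y+y'=0,\quad x,y,y'\ge0.$$
This problem satisfies AS.2, and MFCQ holds at all its feasible points. A starting point and the restoration are explicit. So under AS.1 alone, bounded iterates converge to a KKT point of this problem. Its $x$-part is a stationary point of $f+\sigma\|c\|_1$ on $x\ge0$.

## 4. Constant step sizes for linear constraints

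Let $c$ be affine, with constant Jacobian $A$. In this case the test (2.4) can be replaced by a fixed step size $\alpha>0$, under one more assumption.

**AS.3** *$\alpha\|X\nabla^2f(x)X\|\le1$ for all $x\in\mathcal M$.*

This is the relative smoothness condition for the Burg entropy $-\sum_i\log x_i$; see [4]. It holds for small $\alpha$ when the feasible set is bounded. Let
$$D(y,x)=\sum_i\Big(\frac{y_i}{x_i}-\log\frac{y_i}{x_i}-1\Big).$$
We consider affine scaling and mirror descent:
$$x_{k+1}=x_k-t_kX_kv_k,\qquad t_k=\min\{\alpha,\ 1/(3\|v_k\|)\}, \tag{4.1}$$
$$x_{k+1}=\arg\min_{y\in\mathcal M}\ \alpha\langle g_k,y\rangle+D(y,x_k). \tag{4.2}$$
The proof below shows that $t_k=\alpha$ in (4.1) after finitely many steps.

**Theorem 4.1.** *Let $c$ be affine and assume AS.1–AS.3. Every bounded sequence generated from $x_0\in\mathcal M$ by* (4.1)*, or by* (4.2)*, has finite length and converges to a KKT point $x^*$ of* (1.1)*. Moreover, $f_k-f(x^*)=O(1/k)$.*

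*Proof.* If some $v_k$ is zero, the sequence stays at a KKT point. Assume otherwise, and write $x_{k+1}=x_k+X_kd_k$, so that $P_kd_k=d_k$. By AS.3, the function $-\sum_i\log x_i-\alpha f$ is convex on $\mathcal M$. Hence
$$f_{k+1}\le f_k+\langle v_k,d_k\rangle+\alpha^{-1}\sum_i\big(d_{ki}-\log(1+d_{ki})\big). \tag{4.3}$$

For (4.1), we have $\|d_k\|\le1/3$, so the sum in (4.3) is at most $\frac34\|d_k\|^2$. Thus $f_k-f_{k+1}\ge t_k\|v_k\|^2/4$. It follows that $v_k\to0$ and that $t_k=\alpha$ for large $k$.

For (4.2), the optimality condition is $\alpha v_k+P_k\big(d_k/(1+d_k)\big)=0$, with componentwise division. Taking the inner product with $d_k$ and using (4.3) gives
$$\alpha(f_k-f_{k+1})\ge\sum_i\psi(d_{ki}),\qquad\psi(y)=\log(1+y)-\frac y{1+y}.$$
The function $\psi$ decreases on $(-1,0]$, increases on $[0,\infty)$, and satisfies $\psi(y)\sim y^2/2$ at zero. So $d_k\to0$, and the optimality condition gives $\alpha v_k+d_k=O(\|d_k\|^2)$.

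For both methods, $f_k$ therefore decreases strictly to some $f^*$. With $h=f-f^*$ and a constant $C$, for large $k$ we have
$$d_k=-\alpha v_k+O(\|v_k\|^2),\qquad\|v_k\|^2\le Ch_k. \tag{4.4}$$

Let $Z$ be the part of $\{x\in\mathcal M:h>0,\ \|v\|^2\le Ch\}$ in a large box. Define
$$W=PX\nabla^2f\,XP,\qquad Q=\tfrac\alpha2(W^2)^{1/2}.$$
Then $Q$ is definable, $0\preceq Q\preceq\frac12I$, and $\frac\alpha2W\preceq Q$.

On a test curve $v\to0$, so $\dot v\to0$ by (T2). Differentiating $v=X(g-A^{\mathsf T}\lambda)$ gives
$$\dot v=\operatorname{diag}(\dot u)\,v+X\nabla^2f\,X\dot u-XA^{\mathsf T}\dot\lambda.$$
Apply $P$, and use $P\dot u=\dot u$ and $PXA^{\mathsf T}=0$. We obtain $W\dot u\to0$, and hence $\|Q\dot u\|=\frac\alpha2\|W\dot u\|\to0$.

The modulus of continuity of $\nabla^2f$ on the box is definable and tends to zero. By (T2), $\nabla^2f$ is Hölder continuous there with some exponent $\rho\in(0,1]$. Taylor's formula and (4.4) give
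$$f_k-f_{k+1}\ge\alpha\langle(I-Q_k)v_k,v_k\rangle-O(\|v_k\|^{2+\rho}),\qquad u_{k+1}-u_k=-\alpha v_k+O(\|v_k\|^2).$$
These are the conditions (3.9), with $t_k=\alpha$ and $\epsilon_k=O(h_k^{\rho/2})$.

Proposition 3.8 gives finite length and the rate. A limit outside $\mathcal M$ is an AKKT point, and hence a KKT point because $c$ is affine. A limit in $\mathcal M$ is a KKT point because $v_k\to0$. □

## 5. Examples

The first example shows why bounded multiplier estimates cannot be used for nonlinear constraints.

**Example 5.1.** Let $f=x_1$ and $c=x_3-x_2-(x_1-1)^2$. The point $(1,0,0)$ satisfies MFCQ, with direction $(0,1,1)$, and is not a KKT point. Along the feasible curve $x=(1+y,y^2,2y^2)$ with $y\downarrow0$, formula (2.2) gives
$$\lambda=\frac{-2yx_1^2}{4y^2x_1^2+5y^4}\sim-\frac1{2y},\qquad v=\big(x_1(1+2y\lambda),\ y^2\lambda,\ -2y^2\lambda\big)\to0.$$
So the scaled gradient vanishes in the limit while the multiplier estimate diverges. Nevertheless, Theorems 3.9 and 3.10 show that no run and no trajectory converges to this point.

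The second example shows that the AKKT conclusion cannot be improved to KKT in general, even under an error bound.

**Example 5.2.** Let $f=x_1$ and $c=x_2+x_3-(x_1-1)^2$. Adjusting $x_2$ and $x_3$ shows that each $x\ge0$ is within distance $|c(x)|$ of the feasible set.

No point of $\mathcal M$ has $x_1=1$. A trajectory starting with $x_1>1$ therefore keeps $x_1>1$, and it is bounded because $x_1$ decreases. At feasible points with $x_1>1$, MFCQ holds and the KKT conditions fail. By Theorem 3.10, the trajectory converges to $(1,0,0)$. This is not a KKT point.

The third example shows that no constant tolerance can replace $\varepsilon$ in (2.4) for all problems.

**Example 5.3.** Fix $\Delta\in(0,1/4]$, and let $m=0$ and $f=x_1\varphi(x_2)$. Put $q=x_2\varphi'(x_2)$. By Hermite interpolation, choose a polynomial $\varphi$ with $\varphi(1)=\varphi(1+\Delta^2)=1$ and
$$\frac q{\sqrt{1+q^2}}=\begin{cases}-\Delta&\text{at }x_2=1,\\ \Delta/(1+\Delta^2)&\text{at }x_2=1+\Delta^2.\end{cases}$$
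At these two values of $x_2$, we have $v=x_1(1,q)$.

Starting from $(1,1)$, Dikin steps of radius $\Delta$ drive $x_1$ to zero, while $x_2$ alternates between $1$ and $1+\Delta^2$. The ratio of actual to predicted reduction is $1/(1+q^2)\ge1-\Delta^2$. Every step thus satisfies (2.4) with the constant $\varepsilon=\Delta$, and the bounded sequence does not converge.

## 6. Conclusion

For analytic or semialgebraic $C^2$ problems whose equality constraints are regular in the open orthant, bounded trajectories of Dikin's flow and bounded iterates of Algorithm 1 converge. The limit is an AKKT point, and it is a KKT point under CPLD. For linear constraints, constant step sizes satisfying AS.3 also suffice. Degeneracy does no harm because each variable behaves like a power of the objective gap. A positive exponent forces a positive multiplier estimate along a subsequence, and a zero exponent forces that estimate to vanish.

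Algorithm 1 restores feasibility exactly, and its radii tend to zero. We have not proved an iteration bound for it or convergence of its multiplier estimates, and we have not tested it numerically.
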